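# Learning a Signal from Noisy Random Shifts: The Exact Risk at High Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-reference alignment, a signal of length $L$ is learned from $n$ randomly shifted copies observed in Gaussian noise of variance $\sigma^2$. For fixed $L$ the sample complexity grows like $\sigma^6$, but its dependence on the dimension in the high-noise regime $\sigma^2\gtrsim L$ has remained open. For a standard Gaussian signal, we compute the limiting Bayes risk throughout this regime in terms of a one-dimensional variational problem. Consequently, mean squared error $\epsilon$ requires $(\kappa(\epsilon)+o(1))\,\sigma^6/L$ samples, where $\kappa(\epsilon)$ is explicit. The transition is discontinuous: below a critical sample size no estimator asymptotically improves on zero, and above it a constant fraction of the signal is recovered. The proof replaces the mixture by Gaussian observations of its moment tensors, diagonalizes the shifts with the discrete Fourier transform, and controls all $L$ overlaps between shifted signals simultaneously.

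## 1 Introduction and Main Results

Let $X\sim\mathcal N(0,I_L)$ be an unknown signal, and let $R$ be the cyclic shift of the coordinates of $\mathbb R^L$. We observe
$$
Y_i=R^{\ell_i}X+\sigma Z_i,\qquad i=1,\dots,n, \tag{1}
$$
where the $\ell_i$ are uniform on $\mathbb Z_L$, the $Z_i$ are standard Gaussian, and these variables and $X$ are independent. This is the *multi-reference alignment* (MRA) model. Given $X$, the data come from an $L$-component Gaussian mixture whose means form the orbit of $X$. Only the orbit is identifiable, so the risk and the sample complexity are defined by
$$
\mathrm{MSE}(n)=\inf_{\tilde X}\ \frac1L\,\mathbb E\min_j\|X-R^j\tilde X\|^2,\qquad n^*(\epsilon)=\min\{n:\mathrm{MSE}(n)\le\epsilon\}.
$$
The estimator $\tilde X=0$ has risk $1$.

Perry et al. [17] showed that for fixed $L$ and $\sigma\to\infty$, generic signals require order $\sigma^6$ samples. Romanov, Bendory and Ordentlich [20] posed the high-dimensional problem in the form above and studied it at $\sigma^2=L/(\alpha\log L)$. For $\alpha>2$ and small $\epsilon$, they found that the unknown shifts cost almost nothing. For $\alpha<1$ they proved a lower bound of order $L^{2-\alpha}$, and noted that the available upper bound, $\sigma^6\,\mathrm{poly}(L)$, appears to scale much worse with the dimension.

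Dou, Fan and Zhou [9] treated $\sigma^2\gtrsim L$ for continuous shifts and signals whose Fourier magnitudes are all of order one. In our normalization their minimax rate is $\sigma^6/(nL)$, up to constants, provided that $n\gtrsim\sigma^6\log L$. At that sample size the error is already $O(1/(L\log L))$, so their theorem does not cover the range in which estimation first becomes possible. We therefore ask:

> *At high noise and in high dimension, how many samples are needed to learn the signal, and what is the smallest attainable error at that sample size?*

The answer involves an estimation problem for a single frequency. Let $\zeta,W\sim\mathcal N(0,I_2)$ and $W_0\sim\mathcal N(0,1)$ be independent. Put $U_s=\frac{\sqrt s}{2}\|\zeta\|^2+W_0$ for $0\le s<\infty$, and $U_\infty=\|\zeta\|$. Define
$$
Q_s(r)=\tfrac12\,\mathbb E\big\|\mathbb E[\zeta\mid U_s,\ \sqrt r\,\zeta+W]\big\|^2,\qquad 
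\Gamma_s(q)=\int_0^\infty\big(q-Q_s(r)\big)_+\,dr .
$$
For $\lambda\ge0$ and $\kappa>0$, define on $[0,1)$ the potential
$$
\Phi_\kappa(q)=\kappa\,g_\lambda(q)-\Gamma_{\kappa/\lambda}(q),\qquad g_\lambda(q)=\sum_{p\ge3}\frac{\lambda^{p-3}q^p}{p!}. \tag{2}
$$
When $\lambda=0$, this means $\Phi_\kappa(q)=\kappa q^3/6-\Gamma_\infty(q)$.

**Theorem 1.** *Let $L\to\infty$ with $L/\sigma^2\to\lambda\in[0,\infty)$ and $nL/\sigma^6\to\kappa\in(0,\infty)$. For all but countably many $\kappa$, the potential $\Phi_\kappa$ has a unique maximizer $q_\kappa$. Whenever it does,*
$$
\mathrm{MSE}(n)\longrightarrow 1-q_\kappa .
$$

The case $\lambda=0$ allows $\sigma$ to grow arbitrarily fast with $L$, and no arithmetic condition on $L$ is needed.

The two terms of (2) reflect different moments of the data. The second moment measures each Fourier magnitude separately, at signal-to-noise ratio $n/\sigma^4\to\kappa/\lambda$, and this is the role of $U_s$. Moments of order three and higher couple the phases and produce $g_\lambda$. Inverting the formula gives the sample complexity.

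**Theorem 2.** *Let $L\to\infty$ with $L/\sigma^2\to\lambda\in[0,\infty)$.*

*(a) For each $\epsilon\in(0,1)$, the constant $\kappa(\epsilon)=\inf\{\kappa:\Phi_\kappa\text{ has a maximizer in }[1-\epsilon,1)\}$ is positive and finite, and*
$$
n^*(\epsilon)=\big(\kappa(\epsilon)+o(1)\big)\,\frac{\sigma^6}{L}.
$$

*(b) There are $\kappa_c\in(0,9)$ and $q_c>0$, depending only on $\lambda$, with the following property. If $nL/\sigma^6\to\kappa<\kappa_c$, then $\mathrm{MSE}(n)\to1$. If $nL/\sigma^6\to\kappa>\kappa_c$, then $\limsup\mathrm{MSE}(n)\le1-q_c$. For $\lambda=0$,*
$$
\kappa_c=6\inf_{0<q<1}\frac{\Gamma_\infty(q)}{q^3}.
$$

These statements are information-theoretic. Our estimator samples from the posterior, and we do not claim that it runs in polynomial time.

The paper contributes the following:

- We determine the dimension dependence and the leading constant of the $\sigma^6$ law. The resulting sample size is smaller by a factor of order $L\log L$ than the one required in [9] for the continuous model.
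- We give the limiting risk curve at every bounded signal-to-noise ratio and show that it has a jump.
- We prove a single-letter formula for a tensor model whose rank grows with the dimension and whose nonlinearity is not convex.

*Notation.* We write $\hat u_a$, $a\in\mathbb Z_L$, for the unitary discrete Fourier transform of $u\in\mathbb R^L$, and $e_0$ for the first coordinate vector. The letter $W$, with or without indices, denotes fresh standard Gaussian noise. For data $\mathcal F$, we put $\mathrm{mmse}(A\mid\mathcal F)=\mathbb E\|A-\mathbb E[A\mid\mathcal F]\|^2$. A *replica* is a conditionally independent copy of the signal given the data. Constants $c,C>0$ do not depend on $L$.

We repeatedly use the I-MMSE identity [11, 23]. If $\Psi(x)$ is a square-integrable, Hilbert-valued function of a random vector $x$, then
$$
\frac{d}{dt}I\big(x;\sqrt t\,\Psi(x)+W\mid\mathcal F\big)=\tfrac12\,\mathrm{mmse}\big(\Psi(x)\mid\mathcal F,\sqrt t\,\Psi(x)+W\big). \tag{3}
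$$
Up to equivalence of experiments, the observation $\Psi(x)+W$ depends on $\Psi$ only through the kernel $\langle\Psi(u),\Psi(v)\rangle$.

### Related Work

In fixed dimension, the high-noise difficulty of MRA is governed by the number of moments needed to identify the orbit. Bandeira, Niles-Weed and Rigollet [4] derived worst-case rates, and Bandeira et al. [3] extended the principle to general group actions. Abbe et al. [1] showed that an aperiodic shift distribution lowers $\sigma^6$ to $\sigma^4$. Fan et al. [10] described the likelihood landscape and the Fisher information. Recent papers address the efficiency of moment estimators at low signal-to-noise ratio [2], dihedral and projected models [21], and shift recovery for fixed $L$ as $\sigma\to0$ [24]. The closest works to ours are [9, 20]. To our knowledge, no earlier paper identifies the limiting risk when $\sigma^2\gtrsim L\to\infty$.

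Single-letter formulas are known for spiked tensors of rank one [13, 6] and of fixed rank [7], and for quadratic estimation over a fixed compact group [22]. They do not apply to (1), whose moment tensors are sums of $L$ dependent rank-one terms.

Several of our tools come from that literature. We use the adaptive interpolation of Barbier and Macris [6], with order-preserving paths as in Reeves [19]. Lemma 2(b) adapts Reeves's use of (3) to bound overlap fluctuations. Weak side information as a decoupling device appears in [14], tensor side information as a probe of the overlap in [5], and the replacement of weak observations by Gaussian ones in [8, 12]. The additional work here is to control $L$ overlaps at once, to reduce them to one scalar, and to construct an estimator of the orbit.

## 2 The Variational Problem

We first record the properties of (2) that the proofs need. They are verified in Appendix A.

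**Proposition 1.**

*(a) Each $Q_s$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. The function $\Gamma_s(q)$ is nonincreasing in $s$, is continuous on $[0,\infty]\times[0,1)$, and satisfies $cq^2\le\Gamma_s(q)\le-\log(1-q)-q$. It tends to infinity as $q\to1$, uniformly in $s$.*

*(b) For $r,b\ge0$, the function $\Phi_\kappa(q)+rq+bq^4$ attains its maximum. Let $z(\kappa,r,b)$ be any maximizer. If $\Phi_\kappa$ has the unique maximizer $q_\kappa$, then $z(\kappa',r,b)\to q_\kappa$ as $(\kappa',r,b)\to(\kappa,0,0)$.*

*(c) If $\kappa<\kappa'$ and $q,q'$ maximize $\Phi_\kappa,\Phi_{\kappa'}$, then $q\le q'$, strictly if $q>0$. The maximizer is unique for all but countably many $\kappa$, and all maximizers tend to $1$ as $\kappa\to\infty$.*

By (3), the function
$$
\psi_s(r):=r-I(\zeta;\sqrt r\,\zeta+W\mid U_s)=\int_0^rQ_s(u)\,du
$$
is convex and $1$-Lipschitz. It is dual to $\Gamma_s$:
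$$
\psi_s(r)=\max_{0\le q<1}\{rq-\Gamma_s(q)\}. \tag{4}
$$

*Proof of Theorem 2, given Theorem 1.* A positive maximizer $q$ satisfies $\Phi_\kappa(q)\ge0$. Hence $\kappa g_\lambda(1)q^3\ge cq^2$, that is,
$$
q\ge \frac{c}{\kappa g_\lambda(1)}. \tag{5}
$$
Together with Proposition 1(c), this gives $0<\kappa(\epsilon)<\infty$. By the same part, all maximizers lie strictly below $1-\epsilon$ when $\kappa<\kappa(\epsilon)$ and strictly above it when $\kappa>\kappa(\epsilon)$. Theorem 1 applies to a dense set of $\kappa$, and $\mathrm{MSE}(n)$ is nonincreasing in $n$. This proves (a).

For (b), let $\kappa_c$ be the infimum of the $\kappa$ that admit a positive maximizer. It is positive by (5). It is less than $9$ because $\Phi_\kappa(2/3)\ge4\kappa/81-\log3+2/3$, which is positive at $\kappa=8.9$. Theorem 1, monotonicity and (5) give the claim with $q_c=c/(9g_\lambda(1))$. Finally, a positive maximizer exists exactly when $\Phi_\kappa(q)\ge0$ for some $q>0$. For $\lambda=0$ this yields the stated formula. ∎

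## 3 Tensor-Level Analysis

We first study an idealized experiment in which the moment tensors are observed in Gaussian noise. Section 4 transfers the result to (1).

Let $x$ be the projection of $X$ onto the subspace $V$ orthogonal to the constant vector. The loss and the observations split into a constant component and a component in $V$, and the two estimation problems are independent. Discarding the first changes $\mathrm{MSE}(n)$ by at most $1/L$, so we work in $V$ from now on.

For $u,v\in V$, define the overlap vector and the moment tensors by
$$
\rho_j(u,v)=\frac{\langle u,R^jv\rangle}{L}\quad(j\in\mathbb Z_L),\qquad T_p(u)=L^{-p/2}\sum_j(R^ju)^{\otimes p}.
$$
Since $\sum_jR^j=0$ on $V$, direct expansion and Parseval's identity give
$$
\sum_j\rho_j=0,\qquad \langle T_p(u),T_p(v)\rangle=L\sum_j\rho_j^p,\qquad L\sum_j\rho_j^2=\sum_{a\ne0}|\hat u_a|^2|\hat v_a|^2. \tag{6}
$$

Call a random vector $\rho\in\mathbb R^L$ *tame* if every fixed moment of $\|\rho\|_2$ and of $e^{\|\rho\|_\infty}$ stays bounded as $L\to\infty$. We have
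$$
\|\rho(u,v)\|_2^2\le\frac1{2L}\sum_a\big(|\hat u_a|^4+|\hat v_a|^4\big),\qquad \|\rho(u,v)\|_\infty\le\frac{\|u\|^2+\|v\|^2}{2L}.
$$
By Jensen's inequality, $\rho(u,v)$ is therefore tame whenever each of $u,v$ is a copy of $x$ or a conditional expectation of one. The bounds do not depend on their joint law.

Call $\xi(q)=\sum_{p\ge3}c_pq^p$ *admissible* if $0\le c_p\le K^p/p!$ for a constant $K$. Put $H_\xi(\rho)=\sum_j\xi(\rho_j)$.

**Lemma 1.** *If $\xi$ is admissible and $\rho,\rho'$ are tame, then*
$$
\mathbb E|H_\xi(\rho)-H_\xi(\rho')|\le C\big(\mathbb E\|\rho-\rho'\|_\infty\big)^{1/2}.
$$
*In particular, $\mathbb EH_\xi(\rho(x,x))=\xi(1)+O(L^{-1/8})$.*

*Proof.* Since $|\xi'(t)|\le K^3t^2e^{K|t|}$,
$$
|H_\xi(\rho)-H_\xi(\rho')|\le K^3\|\rho-\rho'\|_\infty\big(\|\rho\|_2^2+\|\rho'\|_2^2\big)e^{K\|\rho\|_\infty+K\|\rho'\|_\infty}.
$$
Split off the factor $\|\rho-\rho'\|_\infty^{1/2}$ and apply Cauchy–Schwarz.

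The variable $\rho_j(x,x)=L^{-1}\sum_{a\ne0}|\hat x_a|^2\cos(2\pi aj/L)$ is a sum of independent terms, one for each pair $\{a,-a\}$. Its mean is $\mathbb 1\{j=0\}-1/L$, and its fourth central moment is $O(L^{-2})$. Summing fourth moments over $j$ gives $\mathbb E\|\rho(x,x)-e_0\|_\infty\le CL^{-1/4}$, which proves the second claim. ∎

The idealized experiment consists of
$$
\mathcal U_s=\sqrt{s/2}\;T_2(x)+W_2,\qquad \mathcal G_\xi=\big(\sqrt{c_p}\,T_p(x)+W_p\big)_{p\ge3},\qquad S_r=\sqrt r\,x+W .
$$
The space $V$ is an orthogonal sum of Fourier planes, plus one line if $L$ is even. By (6), observing $\mathcal U_s$ amounts to observing an independent copy of $U_s$ in each plane, and a similar variable on the line.

**Proposition 2.** *Let $\xi_L$ be admissible with a common constant $K$ and converge coefficientwise to $\xi$. Let $s_L\to s\in[0,\infty]$, and fix $r\ge0$. Then*
$$
\frac2L\,I(x;\mathcal G_{\xi_L},S_r\mid\mathcal U_{s_L})\longrightarrow\xi(1)+r-\mathcal P,\qquad \mathcal P=\max_{0\le q<1}\{\xi(q)+rq-\Gamma_s(q)\}.
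$$

The proof lets the strength of the direct observation depend on the frequency. For a nonnegative vector $\mathbf r=(r_a)_{a\ne0}$ with $r_a=r_{-a}$, let $D_{\mathbf r}$ be the Fourier multiplier with symbol $\mathbf r$, and put $S_{\mathbf r}=D_{\mathbf r}^{1/2}x+W$.

For any data $\mathcal F$ and $\delta\in(0,1]$, write
$$
m=\mathbb E[x\mid\mathcal F],\qquad m^+=\mathbb E[x\mid\mathcal F,\sqrt\delta\,x+W],\qquad \Delta_\delta=\frac1L\mathbb E\|m^+-m\|^2,
$$
and let $x'$ be a replica. The following lemma shows that the single number $\Delta_\delta$ controls all $L$ overlaps. Its proof occupies Section 5.

**Lemma 2 (Uniform Overlap Bounds).**

*(a) For any data $\mathcal F$,*
$$
\mathbb E\|\rho(x,m)-\rho(m,m)\|_\infty+\mathbb E\|\rho(x,x')-\rho(m,m)\|_\infty\le C\sqrt{\Delta_\delta}+C\sqrt{\frac{\log L}{\delta L}}.
$$

*(b) Let $\mathcal F=(\mathcal U_s,\mathcal G_{t\xi},S_{\mathbf r})$, where $s<\infty$ and the admissible polynomial $\xi$ are fixed. Uniformly over $t\in[0,1]$ and over $\mathbf r$ with bounded entries,*
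$$
\mathbb E\|\rho(m,m)-\mathbb E\rho(m,m)\|_\infty\le C\Delta_\delta+C\delta^{-1}L^{-1/4}.
$$

*Proof of Proposition 2.*

*Step 1. Reductions.* By (3) and Lemma 1, replacing the coefficients $c_p$ by $c_p'$ changes the normalized information by at most $\sum_p|c_p-c_p'|+o(1)$. The claimed limit changes by at most twice this sum. We may therefore assume that $\xi_L=\xi$ is a fixed polynomial.

The conditional information equals $I(x;\mathcal G_\xi,S_r,\mathcal U_s)-I(x;\mathcal U_s)$, and by (3) both terms are $CL$-Lipschitz in $s$. So for finite $s$ we may take $s_L=s$. Appendix B deduces the case $s=\infty$ from this one.

*Step 2. Derivatives.* Write $[\mathbf u,\mathbf v]=L^{-1}\sum_{a\ne0}u_av_a$, and define
$$
F(t,\mathbf r)=t\,\mathbb EH_\xi(\rho(x,x))+[\mathbf r,\mathbf 1]-\frac2L\,I(x;\mathcal G_{t\xi},S_{\mathbf r}\mid\mathcal U_s).
$$
We must show that $F(1,r\mathbf 1)\to\mathcal P$.

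For the data of Lemma 2(b), let $q_a(t,\mathbf r)=\mathbb E|\hat m_a|^2\in[0,1]$. The vector $\mathbf q$ is continuous in $(t,\mathbf r)$. It is continuously differentiable in $\mathbf r$, and its derivatives are expected squares of posterior covariances [16]. In particular, they are nonnegative. By (3) and (6),
$$
\partial_tF=\mathbb EH_\xi(\rho(x,x')),\qquad \frac{d}{du}F(t,\mathbf r+u\mathbf w)\Big|_{u=0}=[\mathbf w,\mathbf q]. \tag{7}
$$
At $t=0$ the Fourier planes decouple, so for bounded $\mathbf r$,
$$
F(0,\mathbf r)=\frac1L\sum_{a\ne0}\psi_s(r_a)+O(1/L). \tag{8}
$$

Since $\mathbb E\rho_j(m,m)=L^{-1}\sum_aq_ae^{2\pi iaj/L}$, we have $H_\xi(\mathbb E\rho(m,m))=h(\mathbf q)$, where
$$
h(\mathbf q)=\sum_pc_pL^{1-p}\sum_{a_1+\dots+a_p=0}q_{a_1}\cdots q_{a_p}
$$
and the inner sum runs over nonzero elements of $\mathbb Z_L$. Fixing one index leaves at most $L^{p-2}$ tuples. The AM–GM inequality and direct evaluation therefore give
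$$
h(\mathbf q)\le\frac1L\sum_{a\ne0}\xi(q_a),\qquad h(z\mathbf 1)=\xi(z)+O(1/L)\quad(0\le z\le1). \tag{9}
$$
Let $\nabla h$ be the gradient with respect to $[\cdot,\cdot]$. On the unit cube its coordinates lie in $[0,\xi'(1)]$ and are nondecreasing in $\mathbf q$. It preserves the symmetry $a\mapsto-a$.

*Step 3. A sum rule.* Let $\mathbf v$ be any smooth map from the unit cube to $[0,\xi'(1)]^{L-1}$ that is coordinatewise nondecreasing and preserves symmetry. For $\theta>0$, solve
$$
\dot{\mathbf r}^\theta(u)=\mathbf v(\mathbf q^\theta(u)),\qquad \mathbf q^\theta(u):=\mathbf q(1-u,\mathbf r^\theta(u)),\qquad \mathbf r^\theta(0)=(r+\theta)\mathbf 1
$$
on $0\le u\le1$. The derivative $\partial_\theta\mathbf r^\theta$ starts at $\mathbf 1$ and solves a linear equation with nonnegative coefficients. Hence $\mathbf r^{\theta+\delta}(u)\ge\mathbf r^\theta(u)+\delta\mathbf 1$. At the point $(1-u,\mathbf r^\theta(u))$, this gives
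$$
\Delta_\delta\le[\mathbf 1,\mathbf q^{\theta+\delta}(u)]-[\mathbf 1,\mathbf q^\theta(u)].
$$
Both terms lie in $[0,1]$, so the integral of the right side over $\theta\in(0,\eta)$ is at most $\delta$.

Take $\delta=L^{-1/8}$ and $\eta=L^{-1/16}$. Then some $\theta\in(0,\eta)$ satisfies $\int_0^1\Delta_\delta\,du\le L^{-1/16}$. Fix it and drop it from the notation. Lemmas 1 and 2, with Jensen's inequality, give $\int_0^1|\partial_tF-h(\mathbf q)|\,du\to0$ along this path. Integrating (7) and using (8), we obtain
$$
F(1,r\mathbf 1)=\frac1L\sum_{a\ne0}\psi_s(r_a(1))+\int_0^1\big(h(\mathbf q)-[\mathbf v(\mathbf q),\mathbf q]\big)\,du+o(1). \tag{10}
$$

*Step 4. Upper bound.* Choose $v_a(\mathbf q)=\xi'(q_a)$. By (9), (10) and convexity of $\psi_s$,
$$
F(1,r\mathbf 1)\le\frac1L\sum_{a\ne0}\int_0^1\Big(\psi_s\big(r+\xi'(q_a)\big)+\xi(q_a)-q_a\xi'(q_a)\Big)du+o(1).
$$
By (4), the integrand equals
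$$
\max_{0\le z<1}\{rz-\Gamma_s(z)+\xi(q_a)+\xi'(q_a)(z-q_a)\}.
$$
This is at most $\mathcal P$ because $\xi$ is convex on $[0,1]$.

*Step 5. Lower bound.* The function $h$ need not be convex, so we use a secant in place of a tangent. Fix $z\in[0,1)$ and choose
$$
\mathbf v(\mathbf q)=\int_0^1\nabla h\big((1-\tau)z\mathbf 1+\tau\mathbf q\big)\,d\tau .
$$
This map meets the conditions of Step 3, and
$$
h(\mathbf q)-[\mathbf v(\mathbf q),\mathbf q]=h(z\mathbf 1)-z[\mathbf v(\mathbf q),\mathbf 1].
$$
Since $\int_0^1\mathbf v\,du=\mathbf r(1)-(r+\theta)\mathbf 1$, equations (9) and (10) give
$$
F(1,r\mathbf 1)=\xi(z)+rz+\frac1L\sum_{a\ne0}\big(\psi_s(r_a(1))-z\,r_a(1)\big)+o(1).
$$
By (4), this is at least $\xi(z)+rz-\Gamma_s(z)+o(1)$. Maximizing over $z$ finishes the proof. ∎

## 4 Sample-Level Analysis

Put $\lambda_L=L/\sigma^2$ and $N=\sigma^6/L$. The next lemma, proved in Appendix C, shows that one sample from (1) acts like an infinitesimal observation of the moment tensors.

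**Lemma 3.** *Suppose that $\lambda_L$ is bounded, and let $Y$ be a fresh sample. Uniformly over the data $\mathcal F$,*
$$
N\,I(x;Y\mid\mathcal F)=\frac12\sum_{p\ge2}\frac{\lambda_L^{p-3}}{p!}\,\mathrm{mmse}(T_p(x)\mid\mathcal F)+O(\sqrt L).
$$

Let $\mathcal Y_u$ consist of an independent $\mathrm{Poisson}(uN)$ number of samples. For any further observation $\mathcal O$ of $x$, differentiating the Poisson weights gives
$$
\frac d{du}I(x;\mathcal Y_u,\mathcal O)=N\,I(x;Y\mid\mathcal Y_u,\mathcal O). \tag{11}
$$
By (3), (11) and Lemma 3, the function
$$
u\mapsto I\big(x;\mathcal Y_u,\ \mathcal U_{(\kappa-u)/\lambda_L},\ \mathcal G_{(\kappa-u)g_{\lambda_L}},\ \mathcal O\big)
$$
has derivative $O(\sqrt L)$ on $[0,\kappa]$. Its two endpoint values therefore differ by $O(\sqrt L)$.

Apply this once with $\mathcal O_{r,b}=(S_r,\sqrt b\,T_4(x)+W)$ and once with $\mathcal O$ empty, and subtract. The term $I(x;\mathcal U_{\kappa/\lambda_L})$ cancels, and the observation of $T_4$ adds $bq^4$ to $\xi$. Proposition 2 then yields, for every $\kappa>0$,
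$$
\frac2L\,I(x;\mathcal O_{r,b}\mid\mathcal Y_\kappa)\to r+b-P_\kappa(r,b)+P_\kappa(0,0), \tag{12}
$$
where $P_\kappa(r,b)=\max_q\{\Phi_\kappa(q)+rq+bq^4\}$.

For the data $\mathcal F=(\mathcal Y_\kappa,S_r)$, define
$$
A_L(\kappa,r)=\mathbb E\rho_0(m,m),\qquad B_L(\kappa,r)=\mathbb E\sum_j\rho_j(x,x')^4=\frac1L\mathbb E\big\|\mathbb E[T_4(x)\mid\mathcal F]\big\|^2.
$$
Both quantities can only increase when data are added. By (3) and (12),
$$
\int_0^rA_L(\kappa,u)\,du\to P_\kappa(r,0)-P_\kappa(0,0),\qquad \limsup_L\, b\,B_L(\kappa,r)\le P_\kappa(r,b)-P_\kappa(r,0).
$$
Compare $rA_L(\kappa,r)$ with the integrals over $[0,r]$ and $[r,2r]$, and bound the increments of $P_\kappa$ by evaluating at maximizers. For $r,b>0$ this gives
$$
z(\kappa,0,0)\le\liminf_LA_L(\kappa,r)\le\limsup_LA_L(\kappa,r)\le z(\kappa,2r,0), \tag{13}
$$
$$
\limsup_LB_L(\kappa,r)\le z(\kappa,r,b)^4. \tag{14}
$$

*Proof of Theorem 1.* Uniqueness for all but countably many $\kappa$ is Proposition 1(c). Suppose that the maximizer $q=q_\kappa$ is unique.

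*Lower bound.* Fix $\eta>0$. With probability tending to one, $\mathcal Y_{\kappa+\eta}$ contains at least $n$ samples. Hence some estimator $\tilde x$ based on it has risk at most $\min\{1,\mathrm{MSE}(n)+o(1)\}$. In particular, $\mathbb E\|\tilde x\|^2\le4L$.

Given also $S_\eta$, let $J$ maximize $\langle S_\eta,R^j\tilde x\rangle$ over $j$. Then
$$
\|x-R^J\tilde x\|^2\le\min_j\|x-R^j\tilde x\|^2+\frac4{\sqrt\eta}\max_j|\langle W,R^j\tilde x\rangle|.
$$
The last term has expectation $O(\sqrt{L\log L/\eta})$. The left side has expectation at least $\mathrm{mmse}(x\mid\mathcal Y_{\kappa+\eta},S_\eta)=L-1-LA_L(\kappa+\eta,\eta)$. By (13),
$$
\liminf\mathrm{MSE}(n)\ge1-z(\kappa+\eta,2\eta,0).
$$
The right side tends to $1-q$ as $\eta\to0$, by Proposition 1(b).

*Upper bound.* If $q=0$, use the zero estimator. Suppose that $q>0$. We show that the posterior mean with weak side information has the right error, and that the samples alone determine its orbit.

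*Step 1. Choice of parameters.* Fix a small $\eta>0$, and put
$$
\mathcal E(u,r)=\frac1L\mathbb E\big\|\mathbb E[T_3(x)\mid\mathcal Y_u,S_r]-\mathbb E[T_3(x)\mid\mathcal Y_u]\big\|^2,
$$
which is nondecreasing in $r$. Apply (11) and Lemma 3 with and without $S_{2\eta^2}$. Side information decreases every mmse term, so keeping only $p=3$ gives
$$
\frac d{du}I(x;S_{2\eta^2}\mid\mathcal Y_u)\le-\frac L{12}\,\mathcal E(u,2\eta^2)+O(\sqrt L).
$$
This information lies in $[0,\eta^2L]$. Hence some $u\in[\kappa-2\eta,\kappa-\eta]$ has $\mathcal E(u,2\eta^2)\le12\eta+o(1)$.

Let $\delta=\eta^3$. Averaging over $r$, we find $r\in[\eta^2,2\eta^2]$ with
$$
\Delta_\delta=A_L(u,r+\delta)-A_L(u,r)\le\eta .
$$
By monotonicity, (13) and (14),
$$
A_L(u,r)\ge z(\kappa-2\eta,0,0)-o(1),\qquad B_L(u,r)\le z(\kappa,2\eta^2,\eta)^4+o(1).
$$
Now let $\eta\to0$ sufficiently slowly with $L$. Then $\mathcal Y_u$ contains at most $n$ samples with probability tending to one, the right side of Lemma 2(a) tends to zero for $\mathcal F=(\mathcal Y_u,S_r)$, and
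$$
\mathcal E(u,r)\to0,\qquad A_L(u,r)\ge q-o(1),\qquad B_L(u,r)\le q^4+o(1). \tag{15}
$$

*Step 2. The shifts of $m$ are nearly orthogonal.* Lemma 1, Lemma 2(a) and (15) give $\mathbb E\sum_j\rho_j(m,m)^4\le q^4+o(1)$. For $t\ge0$ we have $(t-q)^4\le t^4-q^4-4q^3(t-q)$. Applying this to $t=\rho_0(m,m)$ and using (15) again, we obtain
$$
\mathbb E\|\rho(m,m)-qe_0\|_4^4\to0. \tag{16}
$$
In particular, $L^{-1}\mathbb E\|x-m\|^2\to1-q$.

*Step 3. The estimator.* By (6), Lemma 1 and Lemma 2(a),
$$
\frac1L\mathbb E\big\|\mathbb E[T_3(x)\mid\mathcal F]-T_3(m)\big\|^2=\mathbb E\sum_j\big(\rho_j(x,x')^3-2\rho_j(x,m)^3+\rho_j(m,m)^3\big)\to0.
$$
Since $\mathcal E(u,r)\to0$, it follows that $\mathbb E\|T_3(m)-\mathbb E[T_3(x)\mid\mathcal Y_u]\|^2=o(L)$.

Draw $\tilde S$ from the conditional law of $S_r$ given $\mathcal Y_u$, and set
$$
\tilde m=\mathbb E[x\mid\mathcal Y_u,\ S_r=\tilde S].
$$
This estimator uses only $\mathcal Y_u$ and independent randomness. The pairs $(\mathcal Y_u,m)$ and $(\mathcal Y_u,\tilde m)$ have the same law. Thus $\tilde m$ also satisfies (16), and $\mathbb E\|T_3(m)-T_3(\tilde m)\|^2=o(L)$.

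Put $\beta=\rho(m,\tilde m)$. Expanding the last square and applying Lemma 1 with (16), we get
$$
\sum_j\beta_j^3\to q^3\quad\text{in probability}. \tag{17}
$$

*Step 4. The two orbits are close.* Fix $\tau>0$, and let $\mathcal J=\{j:\beta_j>\tau\}$. Its size is at most $\|\beta\|_2^2/\tau^2$, which is bounded in probability. Bounding the Gram matrix of $\{R^j\tilde m\}_{j\in\mathcal J}$ by its largest absolute row sum gives
$$
\sum_{j\in\mathcal J}\beta_j^2\le\rho_0(m,m)\Big(\rho_0(\tilde m,\tilde m)+|\mathcal J|\max_{j\ne0}|\rho_j(\tilde m,\tilde m)|\Big)=q^2+o_{\mathbb P}(1).
$$
By (6), $\max_j\beta_j\ge0$. Therefore
$$
\sum_j\beta_j^3\le\tau\|\beta\|_2^2+\big(q^2+o_{\mathbb P}(1)\big)\max_j\beta_j .
$$
Since $\tau$ is arbitrary, (17) forces $\max_j\beta_j\ge q-o_{\mathbb P}(1)$. Hence $\mathbb E\max_j\beta_j\ge q-o(1)$, and
$$
\frac1L\mathbb E\min_j\|m-R^j\tilde m\|^2=2\,\mathbb E\rho_0(m,m)-2\,\mathbb E\max_j\beta_j\to0.
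$$
By the triangle inequality, the risk of $\tilde m$ is at most $1-q+o(1)$.

Given $n$ samples, we draw the Poisson count and compute $\tilde m$, returning zero if the count exceeds $n$. The risk is still at most $1-q+o(1)$. Fixing the auxiliary randomness suitably makes the estimator deterministic. ∎

## 5 Proof of the Uniform Overlap Bounds

Part (a) rests on a selection argument. If the error $x-m$ correlated with one of $L$ known directions, weak side information would identify that direction and reduce the error. Part (b) expresses each overlap as an increment of a log-partition function, which concentrates.

*Proof of Lemma 2(a).* Let $w$ be either $m$ or $x'$, and put $y=x+W/\sqrt\delta$. Choose $v\in\{\pm R^jw:j\in\mathbb Z_L\}$ to maximize $\langle y-m,v\rangle$. Then
$$
L\,\|\rho(x-m,w)\|_\infty\le\langle x-m,v\rangle+\frac2{\sqrt\delta}\max_j|\langle W,R^jw\rangle|.
$$
The vector $v$ is a function of $(\mathcal F,y,w)$, and $\mathbb E[x\mid\mathcal F,y,w]=m^+$. Since $\mathbb E\|v\|^2\le L$,
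$$
\mathbb E\langle x-m,v\rangle=\mathbb E\langle m^+-m,v\rangle\le L\sqrt{\Delta_\delta}.
$$
The Gaussian maximum has expectation at most $\sqrt{2L\log(2L)}$. This proves the desired bound for $\rho(x-m,m)$ and for $\rho(x-m,x')$. Finally,
$$
\rho(x,x')-\rho(m,m)=\rho(x-m,x')+\rho(m,x'-m),
$$
and $\|\rho(m,x'-m)\|_\infty$ has the same law as $\|\rho(x-m,m)\|_\infty$. ∎

For part (b), write the data as $\Psi(x)+W$, let $\pi$ be the law of $x$, and define
$$
\Lambda=\log\int\exp\Big(\langle\Psi(v),\Psi(x)+W\rangle-\tfrac12\|\Psi(v)\|^2\Big)\pi(dv).
$$

**Lemma 4.** *In the setting of Lemma 2(b), $\mathbb E(\Lambda-\mathbb E\Lambda)^4\le CL^2$.*

*Proof.* The variable $\Lambda$ is a smooth function of the standard Gaussian vector $(x,W)$. The Maurey–Pisier inequality [18] gives $\mathbb E(\Lambda-\mathbb E\Lambda)^4\le C\,\mathbb E\|\nabla\Lambda\|^4$ with a dimension-free constant.

The gradients in $W$ and in $x$ are the posterior averages of $\Psi(x')$ and of $\nabla_x\langle\Psi(x'),\Psi(x)\rangle$. By (6),
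$$
\langle\Psi(x'),\Psi(x)\rangle=\frac s2\sum_a|\hat x_a|^2|\hat x_a'|^2+tL\,H_\xi(\rho)+\langle D_{\mathbf r}x',x\rangle,\qquad \rho=\rho(x,x').
$$
Evaluating this kernel on the diagonal shows that $\mathbb E\|\Psi(x')\|^4\le CL^2$. The $x$-gradients of its three terms have norms at most
$$
s\Big(\sum_a|\hat x_a|^2|\hat x'_a|^4\Big)^{1/2},\qquad K^3\|\rho\|_2^2\,e^{K\|\rho\|_\infty}\|x'\|,\qquad C\|x'\|.
$$
Both $x$ and $x'$ have law $\pi$. By Hölder's inequality and tameness, each of these has fourth moment $O(L^2)$. Jensen's inequality passes the bounds to the posterior averages. ∎

*Proof of Lemma 2(b).* For $j\in\mathbb Z_L$, let $D_j$ be the Fourier multiplier with symbol $\frac12(1+\cos(2\pi aj/L))\in[0,1]$. Then
$$
\frac1L\|D_j^{1/2}m\|^2=\tfrac12\big(\rho_0(m,m)+\rho_j(m,m)\big).
$$
Let $m_{j,u}$ be the posterior mean after adding the observation $(uD_j)^{1/2}x+W'$. Let $\Lambda_j$ be the log-partition function of the enlarged data at $u=\delta$, and put $\Xi_j=\mathbb E[\Lambda_j-\Lambda\mid\mathcal F]$.

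The variable $\Xi_j$ is the conditional Kullback–Leibler divergence of the added observation from pure noise. Applying (3) with the posterior as the input law gives
$$
\Xi_j=\frac12\int_0^\delta\mathbb E\big[\|D_j^{1/2}m_{j,u}\|^2\mid\mathcal F\big]\,du .
$$
Since $\mathbb E[m_{j,u}\mid\mathcal F]=m$, the integrand equals
$$
\|D_j^{1/2}m\|^2+\mathbb E\big[\|D_j^{1/2}(m_{j,u}-m)\|^2\mid\mathcal F\big].
$$
Every added observation is a degraded version of $\sqrt\delta\,x+W$. For all $j$ and $u\le\delta$, the second term is therefore at most $L\Upsilon$, where $\Upsilon=L^{-1}\mathbb E[\|m^+-m\|^2\mid\mathcal F]$. Thus, simultaneously for all $j$,
$$
0\le\frac{2\,\Xi_j}{\delta L}-\frac{\rho_0(m,m)+\rho_j(m,m)}2\le\Upsilon,\qquad \mathbb E\Upsilon=\Delta_\delta. \tag{18}
$$

The proof of Lemma 4 applies to each $\Lambda_j$, with $D_{\mathbf r}+\delta D_j$ in place of $D_{\mathbf r}$. Hence $\mathbb E(\Xi_j-\mathbb E\Xi_j)^4\le CL^2$, and summing over $j$ gives $\mathbb E\max_j|\Xi_j-\mathbb E\Xi_j|\le CL^{3/4}$. With (18), this proves the claimed bound for the vector $(\rho_0+\rho_j)_j$. Its coordinate $j=0$ controls $\rho_0$, and subtracting completes the proof. ∎

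## A Proof of Proposition 1

*Part (a).* Rotational symmetry gives $Q_s(0)=0$. The posterior covariance $\Sigma$ of $\zeta$ is nonzero, so $Q_s(r)<1$ and $Q_s'(r)=\frac12\mathbb E\|\Sigma\|_F^2>0$ [16].

Realize the observations $U_s$, up to scaling, through the process $s\|\zeta\|^2/2+B_s$, where $B$ is a Brownian motion. The available information then increases with $s$. Thus $Q_s(r)$ is nondecreasing in $s$, and it tends to $Q_\infty(r)$ by martingale convergence. Continuity at finite $s$ follows from Bayes' formula and uniform integrability. Also $Q_s(r)\ge Q_0(r)=r/(1+r)$, so $Q_s$ maps onto $[0,1)$.

Given $\|\zeta\|$, the posterior mean as a function of $y=\sqrt r\,\zeta+W$ vanishes at $y=0$. Its Jacobian is $\sqrt r\,\Sigma$, which has norm at most $\sqrt r\,\|\zeta\|^2$. Hence $Q_\infty(r)\le\frac r2\mathbb E[\|\zeta\|^4\|y\|^2]\le Cr$ for $r\le1$, and the bound $Cr$ is trivial for $r>1$.

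Substituting $r/(1+r)\le Q_s(r)\le Cr$ into the definition of $\Gamma_s$ gives the two bounds. Dominated convergence gives continuity. Finally, as $q\uparrow1$,
$$
\Gamma_s(q)\ge\Gamma_\infty(q)\uparrow\int_0^\infty(1-Q_\infty(r))\,dr=\lim_{r\to\infty}I\big(\zeta;\sqrt r\,\zeta+W\ \big|\ \|\zeta\|\big)=\infty,
$$
because the direction of $\zeta$ has a nonatomic law.

*Part (b).* By (a), for bounded parameters all maximizers lie in a fixed compact subset of $[0,1)$, on which the objective is jointly continuous. So maxima are attained, and every limit point of maximizers maximizes the limiting objective.

*Part (c).* We have $\Gamma_s'=Q_s^{-1}$. For $0<q<1$,
$$
\Phi'_{\kappa'}(q)-\Phi'_\kappa(q)=(\kappa'-\kappa)g_\lambda'(q)+Q^{-1}_{\kappa/\lambda}(q)-Q^{-1}_{\kappa'/\lambda}(q)>0.
$$
Thus $\Phi_{\kappa'}-\Phi_\kappa$ is strictly increasing, which orders the maximizers. A common positive maximizer would make both derivatives vanish, which is impossible.

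The open intervals between the smallest and largest maximizers are disjoint for distinct $\kappa$, so only countably many are nonempty. For any $z<1$, a maximizer $q$ satisfies $g_\lambda(q)\ge g_\lambda(z)-\Gamma_0(z)/\kappa$. Hence $q\to1$ as $\kappa\to\infty$. ∎

## B Proposition 2 for $s=\infty$

Let $M=(|\hat x_a|)_a$ be the vector of Fourier magnitudes, and let $\Theta$ be the vector of phases. Put $J_L(s)=\frac2LI(x;\mathcal G_\xi,S_r\mid\mathcal U_s)$, with $\mathcal U_\infty=M$. This quantity is nonincreasing in $s$.

Fix a finite $s'$. Since $\Theta$ is independent of $(M,\mathcal U_{s'})$,
$$
J_L(s')-J_L(\infty)=\frac2LI(M;\mathcal G_\xi,S_r\mid\mathcal U_{s'})\le\frac2LI(x;\mathcal G_\xi,S_r\mid\mathcal U_{s'},\Theta).
$$
Let $x^\circ$ be a replica given $(\mathcal U_{s'},\Theta)$. By (3), the right side is at most
$$
\mathbb E\big[H_\xi(\rho(x,x))-H_\xi(\rho(x,x^\circ))\big]+r\,\mathbb E\big[\rho_0(x,x)-\rho_0(x,x^\circ)\big].
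$$

The pairs $(\hat x_a,\hat x^\circ_a)$ are independent across Fourier planes. The fourth-moment argument of Lemma 1 therefore gives $\mathbb E\|\rho(x,x^\circ)-\omega e_0\|_\infty\to0$, where
$$
\omega=\tfrac12\,\mathbb E\big(\mathbb E[\,\|\zeta\|\mid U_{s'}]\big)^2 .
$$
For large $L$ we have $s_L\ge s'$, and so
$$
0\le J_L(s')-J_L(s_L)\le\xi(1)-\xi(\omega)+r(1-\omega)+o(1).
$$
The finite case of Proposition 2 gives the limit of $J_L(s')$. As $s'\to\infty$, we have $\omega\to1$ and $\Gamma_{s'}\downarrow\Gamma_\infty$. The maxima $\mathcal P$ therefore increase to their value at $s=\infty$, and the claim follows. ∎

## C The Information in One Sample

*Proof of Lemma 3.* Let $\gamma$ be the standard Gaussian measure on $V$. Given $x$, the density of $Y/\sigma$ with respect to $\gamma$ is
$$
f_x(y)=\frac1L\sum_j\exp\Big(\frac{\langle R^jx,y\rangle}\sigma-\frac{\|x\|^2}{2\sigma^2}\Big).
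$$
By (6), the linear term vanishes in the expansion
$$
\langle f_u-1,f_v-1\rangle_{L^2(\gamma)}=\frac1L\sum_j\big(e^{\lambda_L\rho_j(u,v)}-1\big)=\sum_{p\ge2}\frac{\lambda_L^p}{p!\,L^2}\langle T_p(u),T_p(v)\rangle. \tag{19}
$$

Put $\bar f=\mathbb E[f_x\mid\mathcal F]$ and $\varphi(t)=t\log t-t+1$. Then
$$
I(x;Y\mid\mathcal F)=\mathbb E\int\big(\varphi(f_x)-\varphi(\bar f)\big)\,d\gamma .
$$
For all $t\ge0$ we have $|\varphi(t)-\frac12(t-1)^2|\le\frac12|t-1|^3$. This follows from Taylor's theorem for $t\ge1$, and from $\varphi(t)=\sum_{k\ge2}(1-t)^k/(k(k-1))$ for $t\le1$. With Jensen's inequality for $\bar f$, it gives
$$
\Big|I(x;Y\mid\mathcal F)-\tfrac12\mathbb E\|f_x-\bar f\|_{L^2(\gamma)}^2\Big|\le\mathbb E\|f_x-1\|_{L^3(\gamma)}^3. \tag{20}
$$
Since $N=L^2/\lambda_L^3$, applying (19) to the pairs $(x,x)$ and $(x,x')$ yields
$$
N\,\mathbb E\|f_x-\bar f\|_{L^2(\gamma)}^2=\sum_{p\ge2}\frac{\lambda_L^{p-3}}{p!}\,\mathrm{mmse}(T_p(x)\mid\mathcal F).
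$$

It remains to bound the right side of (20). The Ornstein–Uhlenbeck operator with correlation $1/\sqrt2$ maps $f_{\sqrt2x}-1$ to $f_x-1$, and it is a contraction from $L^2(\gamma)$ to $L^3(\gamma)$ [15]. With $\rho=\rho(x,x)$, we get
$$
\|f_x-1\|_{L^3(\gamma)}^2\le\frac1L\sum_j\big(e^{2\lambda_L\rho_j}-1-2\lambda_L\rho_j\big)\le\frac{2\lambda_L^2}L\,\|\rho\|_2^2\,e^{2\lambda_L\|\rho\|_\infty}.
$$
By tameness, the right side of (20) is at most $C\lambda_L^3L^{-3/2}$. Multiplying by $N$ gives $C\sqrt L$, however small $\lambda_L$ is. ∎
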